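# The softest mode of a pinned manifold above the Larkin mass: localization on the length $N^{1/(8-d)}$ for $d\le3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elastic manifold on a periodic lattice of dimension $d\le3$ and side $L$, placed in an $N$-dimensional Gaussian random potential and held by a parabola of curvature $\mu$. Its Hessian differs from Wegner's orbital model by a random scalar of order $N^{-1/2}$ on each site. This scalar does not affect the limiting spectral density, but we prove that it controls the softest mode. The results hold as $N\to\infty$ with $L$ at most polynomial in $N$. They apply at the global minimum when $\mu$ exceeds the Larkin mass, and at a fixed configuration for every $\mu$. For $L\ll N^{1/(8-d)}$ the lowest eigenvalue is asymptotically Gaussian and its eigenvector is spread uniformly. For $L$ of order $N^{1/(8-d)}$ both converge to the solution of a fourth-order variational problem in white noise, whose law is not Tracy–Widom. In larger systems the mode is localized in a single region of size $N^{1/(8-d)}$, up to logarithms. At the global minimum the variance of the noise is the replicon eigenvalue, which vanishes at the Larkin mass.

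## 1. Introduction

### 1.1 The model and some known results

A disordered elastic manifold is a displacement field $\mathbf u(x)\in\mathbb R^N$ on an internal space, here $\Omega=(\mathbb Z/L\mathbb Z)^d$. With $A=-t\Delta$, $t>0$, and $\Delta$ the lattice Laplacian, its energy is

$$\mathcal H[\mathbf u]=\frac12\sum_{x,y}(\mu+A)_{xy}\,\mathbf u(x)\cdot\mathbf u(y)+\sum_xV(\mathbf u(x),x),\qquad \mu>0. \tag{1}$$

The potential is centred Gaussian, with

$$\mathbb E\,V(\mathbf u,x)V(\mathbf u',y)=N\,B\big(|\mathbf u-\mathbf u'|^2/N\big)\,\delta_{xy}. \tag{2}$$

We take $B$ to be the Laplace transform of a positive measure on $(0,\infty)$ with all moments finite, so that $V$ is smooth. We choose units in which $4B''(0)=1$.

At a fixed configuration the Hessian of (1) has the law of

$$K=\mu+A+X+N^{-1/2}\xi . \tag{3}$$

The matrix $X$ is block diagonal, with an independent GOE block of covariance $(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$ at each site. The $\xi_x$ are independent standard Gaussians, independent of $X$. Functions on $\Omega$ are identified with diagonal matrices, and matrices on $\Omega$ act as the identity in $\mathbb R^N$. Without $\xi$, (3) is Wegner's orbital model [1].

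Put $G_m=(A+m)^{-1}$ and $I_j(m)=L^{-d}\operatorname{Tr}G_m^j$. The Larkin mass $\mu_c>0$ and the Larkin length are defined by

$$I_2(\mu_c)=1,\qquad L_c=\sqrt{t/\mu_c}. \tag{4}$$

At zero temperature, replica symmetry is broken below $\mu_c$ [2,3]. The mean number of stationary points becomes exponentially large at the same mass [4,5].

Fyodorov and Le Doussal [6] used replicas to compute the spectral density of the Hessian at the global minimum $\mathbf u_0$. They found the density of the orbital model with $\mu$ replaced by an effective value. Its lower edge is

$$\lambda_e=\mu_{\rm eff}-\mu_c-I_1(\mu_c),\qquad\text{where }\ \mu_{\rm eff}=\mu+I_1(\mu)\ \text{ for }\mu>\mu_c. \tag{5}$$

Xu and Zeng [7] proved convergence to this density for $\mu>\mu_c$ and fixed $L$.

### 1.2 Motivation and goals

It was observed in [6] that $\xi$ drops out of the limiting density. We ask whether it also drops out of the lowest eigenpair: **is the softest mode of the manifold that of the orbital model?**

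The question bears on several points left open in [6]. The averaged Green function at the edge was found there to decay over $L_c$, and a connection with localization of the lowest mode was suggested. The law of the lowest eigenvalue and the joint limit $N,L\to\infty$ were not determined.

For band matrices with no scalar term, much is known. In our units, edge statistics are Tracy–Widom for $L\ll N^{1/(6-d)}$ and cross over at that length. This was proved for unimodular entries by Sodin in $d=1$ [8] and by Liu and Zou for $d<4$ [9]. Yang and Yin [10] proved delocalization of edge eigenvectors below this length in $d=1,2$, and noted that matching upper bounds on the localization length were open. A recent exact treatment in $d=1$ is [11]. The scalar term is retained in [12], where its uniform component governs large deviations of the determinant.

We show that the answer is no. The field $\xi$ dominates the fluctuations of the lowest eigenvalue, and it localizes the mode on the shorter length $N^{1/(8-d)}$. We also determine how conditioning on the global minimum changes this field when $\mu>\mu_c$.

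## 2. Summary of the main results

Throughout, $d\in\{1,2,3\}$, the parameters $t,\mu$ are fixed, and $N\to\infty$ with $1\le L\le N^{C_0}$ for some fixed $C_0$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $N$ or $L$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $N$. We write $\|\cdot\|$ for the sup norm of a function and the operator norm of a matrix. Set

$$P_m(x,y)=G_m(x,y)^2,\qquad P=P_{\mu_c},\qquad \gamma=I_3(\mu_c).$$

By (4), $P$ is a symmetric stochastic matrix.

### 2.1 The Hessian at the global minimum

**Theorem 1.** *Let $\mu\ge\mu_c+\delta$ with $\delta>0$ fixed. The probability that $\mathcal H$ has more than one local minimum is at most $Ce^{-cN}$. There is a coupling under which, w.o.p.,*

$$\big\|K(\mathbf u_0)-(\mu_{\rm eff}+A+X+v)\big\|\lesssim(\log N)^2/N. \tag{6}$$

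*Here $X$ is as in (3), and $v$ is an independent centred Gaussian field with*

$$\mathbb E\,v_xv_y=N^{-1}\big(\delta_{xy}-G_\mu(x,y)^2\big). \tag{7}$$

The conditioning therefore screens the random stiffness as well as shifting it. The spectrum of $1-P_\mu$ lies in $[r,1]$, where

$$r=1-I_2(\mu)$$

is the replicon eigenvalue. The value $r$ is attained by the uniform mode.

Theorems 2–4 apply to each of two matrices $K$:

- the Hessian at the global minimum, for $\mu\ge\mu_c+\delta$, with $v,r,\mu_{\rm eff}$ as above;
- the Hessian (3) at a fixed configuration, for any $\mu$, with $v=N^{-1/2}\xi$, $r=1$ and $\mu_{\rm eff}=\mu$.

### 2.2 The lowest eigenvalue

Define

$$\ell=\min\big(L,N^{1/(8-d)}\big), \tag{8}$$

$$E(v)=\min_\rho\mathcal E_v(\rho),\qquad \mathcal E_v(\rho)=\sum_x\Big[v_x\rho_x+\frac{((1-P)\rho)_x^2}{4\gamma\rho_x}\Big], \tag{9}$$

where $\rho$ ranges over probability vectors on $\Omega$.

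**Theorem 2.** *With probability tending to one,*

$$|\lambda_{\min}(K)-\lambda_e-E(v)|\le N^{-1/70}(N\ell^d)^{-1/2}.$$

The second term in (9) is of fourth order in derivatives. Confining the mode to a region of size $R$ costs about $R^{-4}$ and gains about $(NR^d)^{-1/2}$, which explains the exponent in (8).

Let $W$ be white noise on the unit torus. For $\theta>0$ put

$$\Lambda_\theta=\inf_\varrho\Big\{W(\varrho)+\frac1{4\theta}\int\frac{(\Delta\varrho)^2}{\varrho}\Big\}, \tag{10}$$

the infimum being over smooth positive probability densities. Let $D=\frac12\sum_yy_1^2P(0,y)$, computed on the infinite lattice.

**Theorem 3.**

*(a) If $L/N^{1/(8-d)}\to0$, in particular if $L$ is fixed, then $(NL^d/r)^{1/2}(\lambda_{\min}(K)-\lambda_e)$ converges in law to a standard Gaussian.*

*(b) If $L/N^{1/(8-d)}$ has a finite positive limit, the same variable converges in law to $\Lambda_\theta$, where*

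$$\theta=\lim\frac{\gamma}{D^2}\Big(\frac{rL^{8-d}}N\Big)^{1/2}.$$

*This law is neither Gaussian nor Tracy–Widom.*

*(c) If $L\ge N^{1/(8-d)+\epsilon}$ with $\epsilon>0$ fixed, then with probability tending to one*

$$\lambda_e-\lambda_{\min}(K)\asymp(\log N/N)^{4/(8-d)}.$$

### 2.3 Spatial structure of the softest mode

Let $\psi$ be a normalized lowest eigenvector of $K$, and let $w(S)=\sum_{x\in S}|\psi(x)|^2$.

**Theorem 4.**

*(a) In the regime of Theorem 3(a), $w(S)-|S|/L^d\to0$ in probability for every deterministic sequence of sets $S$.*

*(b) In the regime of Theorem 3(b), the measure $w$, rescaled to the unit torus, converges in law. Its limit is the common weak limit of all minimizing sequences in (10), and is almost surely not uniform.*

*(c) If $L\ge N^{1/(8-d)}$, then with probability tending to one some ball of radius $\ell(\log N)^{15}$ has weight $1-o(1)$, while every ball of radius $\ell(\log N)^{-5}$ has weight $o(1)$.*

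For weak disorder ($t\gg1$) one has $D\asymp L_c^2$ and $\gamma\asymp L_c^{d/2}$. The crossover $\theta=1$ then occurs at

$$L\asymp L_c\,(N/r)^{1/(8-d)}.$$

So the Larkin length sets the unit, in line with the suggestion of [6], but the mode extends over many Larkin lengths.

Several ideas below come from earlier work. For mean-field matrices it is known that a random diagonal can turn Tracy–Widom fluctuations into Gaussian ones [13]. The equation dual to (9) is a lattice form of the cubic random-field theory of Parisi and Sourlas [14], whose critical dimension is eight. Branched polymers were connected with spectral edges in [15,16]. The reduction of diagrams follows [8,17], and formula (17) is Lehner's [18].

Section 3 derives the variational formula for a deterministic potential. Section 4 treats the conditioning on the global minimum. Section 5 analyses the random variational problem and proves Theorems 2–4, and Section 6 concludes. Standard random walk estimates are collected in the Appendix.

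## 3. Derivation of the variational formula

Put

$$e_0=-\mu_c-I_1(\mu_c),\qquad b=(N\ell^d)^{-1/4}\log N,\qquad \varepsilon_N=b^{2+1/16}. \tag{11}$$

Then $N^{-2/5}\le b/\log N\le\min(N^{-1/4},\ell^{-2})$, which gives

$$b^{d/2}+L^{-d}\lesssim Nb^4(\log N)^{-5/2}. \tag{12}$$

Let $\Gamma=(1-P+b)^{-1}$. Call a potential $v$ *admissible* if $\|v\|\le b^{6/5}$ and $\|\Gamma v\|\le b$. Admissible potentials form a convex set containing every $v$ with $\|v\|\le b^2$.

By (A3) and (12),

$$N^{-1}\|\Gamma(x,\cdot)\|_2^2\lesssim N^{-1}b^{-2}(b^{d/2}+L^{-d})\lesssim b^2(\log N)^{-5/2}.$$

Hence $2f$ is admissible whenever $\|f\|_2\le N^{-1/2}$. Also $2v$ is admissible w.o.p. if $v$ is centred Gaussian with covariance at most $1/N$.

Write $\lambda(v)=\lambda_{\min}(A+v+X)$.

**Proposition 5.** *Uniformly over deterministic admissible $v$, one has $|E(v)|\lesssim b^2$ and*

- *$\lambda(v)\ge e_0+E(v)-\varepsilon_N$ w.o.p.;*
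- *$\lambda(v)\le e_0+E(v)+\varepsilon_N$ with probability $1-O(b^{1/2})$.*

### 3.1 The quadratic equation

All entries of $P$ are positive, so $\mathcal E_v$ is infinite on the boundary of the simplex and a minimizer $\rho$ is positive. With $\phi=-(1-P)\rho/(2\gamma\rho)$, its Euler–Lagrange equation is

$$(1-P)\phi+\gamma\phi^2=v-E(v). \tag{13}$$

The multiplier equals $E(v)$ because $\mathcal E_v$ is homogeneous of degree one. Completing the square gives $\mathcal E_v(\rho)\ge\sum\rho\,[v-(1-P)\phi-\gamma\phi^2]$ for all $\rho$ and $\phi$. Together with (13), this yields

$$E(v)=\max_\phi\min_x\big[v-(1-P)\phi-\gamma\phi^2\big]_x. \tag{14}$$

**Lemma 6.** *Let $v$ be admissible and let $(1-P)\phi+Q=v-E$ for a constant $E\ge-Cb^2$. Suppose that $Q\ge c\phi^2$ pointwise, and that $\|Q\|\le C\|\phi\|^2$ if $\|\phi\|\le c$. Then*

$$|E|\lesssim b^2,\qquad\|\phi\|\lesssim b,\qquad|\phi_x-\phi_y|\lesssim b^{16/15}|x-y|.$$

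*Proof.* With $U=\Gamma v$ the equation reads $(1-P)(\phi-U)+Q=bU-E$. Averaging over $\Omega$ gives $E\le b^2$, so the right side is $O(b^2)$.

Extend all functions periodically to $\mathbb Z^d$, fix $x$, and put $\omega_y=(1+b|y-x|^2)^{-2}$. Then $|(1-P)\omega|\lesssim b\omega$ and $\sum\omega\asymp b^{-d/2}$. Testing the equation against $\omega$ gives $\sum\omega\phi^2\lesssim b\sum\omega(|\phi|+b)$, and therefore

$$\sum\omega\phi^2\lesssim b^{2-d/2}.$$

In particular $S=\|\phi\|$ tends to zero.

Suppose $S\ge b$. Then $\|(1-P)(\phi-U)\|\lesssim S^2$. For $j=\lfloor c'/S\rfloor$ with $c'$ small, telescoping gives $S\le2b+\|P^j\phi\|+S/2$. Since $j\le1/b$, (A1) gives

$$(P^j\phi)_x^2\le(P^j\phi^2)_x\lesssim j^{-d/2}\sum\omega\phi^2\lesssim S^{d/2}b^{2-d/2}.$$

Thus $S\lesssim b+S^{d/4}b^{1-d/4}$, and $S\lesssim b$ because $d<4$.

Finally $\|(1-P)\phi\|\lesssim b^{6/5}$. By (A2), neighbouring values of $\phi$ differ by at most $C(jb^{6/5}+bj^{-1/2})$ for every $j\ge1$. Take $j\asymp b^{-2/15}$. ∎

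### 3.2 Planar diagrams

In this subsection and the next, $v$ is any bounded potential, $s\in[0,1]$, and $X_s$ has the law of $\sqrt sX$. Choose a constant $a$ so large that $T_0=a-A-v$ has nonnegative entries and spectrum above $4$. Put $T=T_0-X_s$. Since $\|X\|\le3$ w.o.p., the lowest eigenvalue of $A+v+X_s$ equals $a-\|T\|$ w.o.p.

The non-crossing, untwisted Wick pairings in $\mathbb E\,T^k$ sum to a matrix $J_k$ on $\Omega$ with nonnegative entries. It satisfies

$$J_0=1,\qquad J_{k+1}=T_0J_k+s\sum_{i+j=k-1}\operatorname{diag}(J_i)J_j .$$

For an energy $\lambda$ with $z=a-\lambda>0$, put $\bar G=\sum_kJ_kz^{-k-1}$. Then

$$z\bar G=1+T_0\bar G+s\operatorname{diag}(\bar G)\bar G.$$

For a function $M$ with $A+M>0$, let $G_M=(A+M)^{-1}$ and $g(M)_x=G_M(x,x)$. The entries of $G_M$ are positive and decrease in $M$. We use two facts.

(i) If

$$M+s\,g(M)\le v-\lambda\quad\text{pointwise}, \tag{15}$$

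then $\bar G\le G_M$ entrywise. Indeed $zG_M\ge1+T_0G_M+s\operatorname{diag}(G_M)G_M$ entrywise, and induction bounds the partial sums of $\bar G$.

(ii) If $\bar G$ is finite, put $\bar M=v-\lambda-s\operatorname{diag}\bar G$. Then $(A+\bar M)\bar G=1$. Testing with the positive lowest eigenvector of $A+\bar M$ shows that $A+\bar M>0$. So $\bar G=G_{\bar M}$, and $\bar M$ satisfies (15) with equality. By (i), it is the largest solution of (15).

### 3.3 Diagrams with loops

Fix a site $x$, let $\Pi_x$ be the projection onto its block, and put $Y_k=\operatorname{Tr}\Pi_xT^k$. Let $\bar P(y,y')=\bar G(y,y')^2$ and $\mathcal C=\sum_{j\ge0}\bar P^j$.

**Lemma 7.** *There are nonnegative coefficients such that*

$$\mathbb EY_k=NJ_k(x,x)+\sum_{1\le h\le k/2}N^{1-h}c_h(k),\qquad \operatorname{Cov}(Y_k,Y_l)=\sum_{1\le h\le(k+l)/2}N^{1-h}c_h(k,l).$$

*Suppose that, at a given $z$, the row sums of $\bar G$ are $O(1)$, the row sums of $\mathcal C$ are at most $\alpha$, and the entries of $\mathcal C$ are at most $\beta$. Then*

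$$\sum_kc_h(k)z^{-k-1}\le(Ch\alpha^2\beta)^h,\qquad \sum_{k,l}c_h(k,l)z^{-k-l-2}\le\beta\,(Ch\alpha^2\beta)^h. \tag{16}$$

*Proof.* Expand each trace into words in $T_0$ and $X_s$. Draw a word as a polygon whose sides are the factors $X_s$, with a marked corner at $\Pi_x$. Wick's rule glues the sides in pairs, with or without a twist, and paired sides carry the same site. The mean is a sum over maps with $n_F=1$ face. The covariance is a sum over connected maps with $n_F=2$ faces.

Each vertex carries a free index in $\{1,\dots,N\}$. A map with $n_V$ vertices and $n_E$ edges therefore carries $N^{n_V-n_E}=N^{1-h}$, where $h$ is its cycle rank. All other factors are nonnegative. Maps with $h=0$ are trees; they have one face and sum to $NJ_k(x,x)$. This proves the two expansions.

Let $h\ge1$, and call a vertex marked if it contains a marked corner. Delete unmarked leaves repeatedly, then erase unmarked vertices of degree two. Call the result a *scheme*. The original map is recovered by subdividing edges and inserting plane trees in the corners. In the generating function these operations have the following effects.

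- The inserted trees turn each corner, and each half of a marked corner, into a factor $\bar G$.
- An unmarked vertex of degree two has two corners joining the same two sites, so it gives a factor $\bar P$.
- Each edge of the scheme thus gives $s\sum_j(s\bar P)^j\le\mathcal C$, evaluated between the sites at its two ends.

Let $n_0\le n_F$ be the number of marked vertices of the scheme. The other vertices have degree at least three, so $2n_E\ge3(n_V-n_0)+n_0$. With $n_E=n_V+h-1$, this gives $n_V-n_0\le2h$ and $n_E\le3h+1$.

Choose a spanning forest with one marked vertex in each component. It has at most $2h$ edges, and $h-1+n_0$ edges lie outside it. Bound each outside edge by $\beta$. Then sum over sites from the leaves of the forest towards the marks. A forest edge costs at most $\alpha$. A vertex of degree $q$ costs at most $C^{q+2}$, since it is a cyclic product of factors $\bar G$ with one site fixed. As $\alpha,\beta\ge1$, the scheme contributes at most $C^h\alpha^{2h}\beta^{h+n_F-1}$.

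It remains to count schemes. Draw a spanning tree as a plane tree rooted at the first mark. The scheme is then determined by the positions of the other $2h$ half-edges along the contour, their pairing and twists, and the position and direction of the second mark, if there is one. There are at most $C^h(2h-1)!!\le(C'h)^h$ possibilities. ∎

### 3.4 The planar edge

Now let $s=1$ and let $v$ be admissible. By (i) and (ii), the supremum of the energies at which $\bar G$ is finite is

$$e(v)=\sup_{M:\,A+M>0}\ \min_x\,[v-F(M)]_x,\qquad F(M)=M+g(M). \tag{17}$$

For $\kappa>0$, let $M_\kappa$ be the solution $\bar M$ at energy $e(v)-\kappa$. It increases with $\kappa$.

**Lemma 8.** *One has $|E(v)|\lesssim b^2$ and $e(v)=e_0+E(v)+O(b^{31/15})$. For $0<\kappa\le1$, $\|M_\kappa-\mu_c\|\lesssim b+\sqrt\kappa$ and $M_\kappa\ge\mu_c-Cb$. For $b^{5/2}\le\kappa\le1$, Lemma 7 applies at energy $e(v)-\kappa$ with*

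$$\alpha\lesssim(b+\sqrt\kappa)/\kappa,\qquad\beta\lesssim Nb^{5/2}. \tag{18}$$

*Proof.* Write $M=\mu_c+\phi$ and $G=G_{\mu_c}$. The resolvent identity gives

$$F(M)=-e_0+(1-P)\phi+Q,\qquad Q_x=(G\phi\,G_M\,\phi G)(x,x).$$

If $M\le C$, then $G_M\ge c$ as an operator, so $Q_x\ge c\sum_yG(x,y)^2\phi_y^2\ge c'\phi_x^2$. If $\|\phi\|\le\mu_c/2$, then $\|Q\|\lesssim\|\phi\|^2$. If $\phi$ satisfies the conclusions of Lemma 6, then $G_M=G+O(b)$ and $\|(\phi-\phi_x)G(\cdot,x)\|_2\lesssim b^{16/15}$. In that case

$$Q_x=\gamma\phi_x^2+O(b^{31/15}). \tag{19}$$

The trial function $\phi=\Gamma v$ in (14) and (17) shows that $E(v)$ and $e(v)-e_0$ are at least $-Cb^2$. Also $M_\kappa\le v-e(v)+\kappa\le C$. Hence Lemma 6 applies both to the solution of (13) and to $M_\kappa-\mu_c$ for $\kappa\le b^2$. By (19), each is a trial function for the other variational problem with error $O(b^{31/15})$. Letting $\kappa\downarrow0$ proves the first assertion.

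The lower bound on $M_\kappa$ extends to all $\kappa$ by monotonicity. For the upper bound, put $\phi=M_\kappa-\mu_c$ and evaluate its equation at a maximum $x$ of $\phi-\Gamma v$. This gives $c\phi_x^2\le Q_x\lesssim b^2+\kappa$, hence $\max\phi\lesssim b+\sqrt\kappa$.

Let $u=M_\kappa-M_{\kappa/2}\ge0$. Entrywise,

$$G_{M_{\kappa/2}}-G_{M_\kappa}=G_{M_{\kappa/2}}\,u\,G_{M_\kappa}\ge G_{M_\kappa}\,u\,G_{M_\kappa}.$$

Subtracting the two equations therefore gives $u\ge\kappa/2+\bar Pu$. Iterating, $\frac\kappa2\,\mathcal C\mathbf 1\le u\lesssim b+\sqrt\kappa$, which is the bound on $\alpha$.

Finally, $\bar P\le P_{\mu_c-Cb}$ entrywise, and the latter has row sums $1+O(b)$. By (A1), the entries of $\bar P^j$ are $O(j^{-d/2}+L^{-d})$ for $1\le j\le j_0=\lceil1/b\rceil$. Write $\mathcal C=\sum_{j<j_0}\bar P^j+\mathcal C\bar P^{j_0}$. Since $\alpha\lesssim b^{-3/2}$ and $\sum_{1\le j\le j_0}j^{-d/2}\lesssim b^{(d-3)/2}$, we obtain

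$$\beta\lesssim b^{-3/2}(b^{d/2}+L^{-d})\lesssim Nb^{5/2}$$

by (12). ∎

### 3.5 Proof of Proposition 5

Put $z_*=a-e(v)$ and

$$k_1=b^{-2-1/15},\qquad\kappa_1=b^{2+1/7},\qquad k_2=b^{-2-1/6}.$$

For a set of integers $I\subset[0,k_2]$, let $S_I=N^{-1}\sum_{k\in I}Y_kz_*^{-k-1}$.

For each $h\le k_2$ apply (16) at $z=z_*+h/k_2$. Replacing $z$ by $z_*$ in the terms of degree at most $k_2$ costs a factor $C^h$. By (18),

$$h\alpha^2\beta/N\lesssim b^2k_2^2\,b^{5/2}=b^{1/6}.$$

The sums over $h$ are therefore geometric. The full planar series at $z_*$ is $O(1)$, by Lemma 8 and monotone convergence. Hence

$$\sum_{k\in I}J_k(x,x)z_*^{-k-1}\le\mathbb ES_I\lesssim1,\qquad\operatorname{Var}S_I\lesssim b^{5/2+1/6}. \tag{20}$$

*No eigenvalue lies far below the planar edge.* For the largest even $k\le k_2$, summing (20) over $x$ gives $\mathbb E\|T\|^k\lesssim NL^dz_*^k$. By Markov's inequality, $\|T\|\le z_*+(\log N)^2/k_2$ w.o.p. With Lemma 8, this is the lower bound on $\lambda(v)$.

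*Some eigenvalue lies near the planar edge.* Let $u=M_{2\kappa_1}-M_{\kappa_1}$. The map $F$ has bounded second derivative, in the sup norm, on $\{M\ge\mu_c/2\}$. So

$$F(M_{\kappa_1}-2u)=v-e(v)-\kappa_1+O(\|u\|^2),$$

and (17) forces $\|u\|\gtrsim\sqrt{\kappa_1}$. Choose $x$ where $u$ is largest, and define

$$d_x(\kappa)=g(M_\kappa)_x-g(M_{2\kappa})_x=\sum_kJ_k(x,x)z_*^{-k-1}\tau_k(\kappa),$$

$$\tau_k(\kappa)=(1+\kappa/z_*)^{-k-1}-(1+2\kappa/z_*)^{-k-1}\in[0,1].$$

Then $d_x(\kappa_1)=u_x-\kappa_1\gtrsim\sqrt{\kappa_1}$.

For $k\le k_1$ one has $\tau_k(\kappa_1)\lesssim\kappa_1k_1\,\tau_k(1/k_1)$. These terms contribute at most

$$C\kappa_1k_1\,d_x(1/k_1)\lesssim\kappa_1k_1b=o(\sqrt{\kappa_1}).$$

The terms with $k>k_2$ contribute $O(e^{-ck_2\kappa_1})$. Thus $\mathbb ES_I\gtrsim\sqrt{\kappa_1}$ for $I=(k_1,k_2]$. By (20) and Chebyshev's inequality, $S_I\gtrsim\sqrt{\kappa_1}$ except with probability $O(b^{8/3}/\kappa_1)=O(b^{1/2})$.

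On the other hand, $\|T\|\le z_*-\varepsilon_N/2$ would imply $|S_I|\lesssim k_2e^{-ck_1\varepsilon_N}$, which is smaller than every power of $b$. Hence $\lambda(v)\le e(v)+\varepsilon_N/2$ with probability $1-O(b^{1/2})$, and Lemma 8 completes the proof. ∎

## 4. Conditioning on the global minimum

This section proves Theorem 1.

### 4.1 The Kac–Rice measure

Let $K_0=\mu+A$, acting on all $NL^d$ components. Let $\det_+K$ equal $\det K$ for $K>0$ and zero otherwise. The global minimum exists and is unique almost surely [7, Section 2], and all stationary points are nondegenerate [19, Chapter 6].

At a given configuration the gradient and the Hessian are independent. The density of $\nabla\mathcal H[\mathbf u]$ at zero integrates over $\mathbf u$ to $1/\det K_0$. By the Kac–Rice formula [19, Chapter 6], the mean counting measure of the Hessians at local minima is therefore

$$\nu_+(dK)=\frac{\det_+K}{\det K_0}\,\mathbb P(dK),$$

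where $\mathbb P$ is the law of (3). The law of $K(\mathbf u_0)$ is bounded above by $\nu_+$. We construct a second probability measure below $\nu_+$ that satisfies (6), and then show that $\nu_+$ has mass close to one.

### 4.2 The resolvent away from the edge

For a matrix $H>0$ put $\hat g(H)_x=N^{-1}\operatorname{Tr}\Pi_xH^{-1}$.

**Lemma 9.** *Let $s\in[0,1]$, let $\phi$ be deterministic with $\|\phi\|\le N^{-1/2}\log N$, and put $v=\mu+sI_1(\mu)+(1-sP_\mu)\phi$. Then, w.o.p., $H=A+v+X_s$ satisfies $H\ge c$ and*

$$\|\hat g(H)-I_1(\mu)+P_\mu\phi\|\lesssim(\log N)^2/N .$$

*Proof.* Let $m=(\mu+\mu_c)/2$, so that $I_2(m)\le1-c$. The constant $M=m$ satisfies (15) for all $\lambda\le3c_1$, for some $c_1>0$. At these energies $\bar G\le G_m$, so $\alpha,\beta\lesssim1$ in Lemma 7. That lemma at $\lambda=3c_1$, with an even moment of order $(\log N)^2$, gives $\|T\|\le a-2c_1$ w.o.p.

On this event $H\ge2c_1$. Moreover $\hat g(H)_x$ equals $N^{-1}\sum_{k\le(\log N)^2}Y_ka^{-k-1}$, up to an error smaller than every power of $N$. By Lemma 7 at $\lambda=0$, this sum has mean $g(\bar M)_x+O(1/N)$ and variance $O(N^{-2})$.

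On the same event, the resolvent identity shows that $\hat g(H)_x$ is $C/N$-Lipschitz in the standard Gaussian coordinates of $X_s$. Gaussian concentration, applied to a Lipschitz extension, gives $|\hat g(H)_x-g(\bar M)_x|\lesssim\log N/N$ w.o.p.

Finally, the map $M\mapsto v-sg(M)$ has sup-norm Lipschitz constant at most $I_2(m)$ on $\{M\ge m\}$. It fixes $\bar M\ge m$ and moves $\mu+\phi$ by $O(\|\phi\|^2)$. So $\bar M=\mu+\phi+O(\|\phi\|^2)$, and the claim follows by expanding $g$. ∎

### 4.3 A Brownian motion conditioned to stay positive

Let $K_s=K_0+X_s+N^{-1/2}\xi_s$, $0\le s\le1$, where $X_s$ and $\xi_s$ are now independent Brownian versions of $X$ and $\xi$. The covariance of each block is proportional to $\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, which is symmetric in all four indices. The second derivative of a determinant is antisymmetric in its two column indices. The Itô drift of $\det K_s$ therefore vanishes, and $\det K_s$ is a martingale. (This is the cancellation behind the Gaussian Euler characteristic formula [20].)

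Stop this martingale when $K_s$ first becomes singular, and use it as a density. This defines a probability measure

$$d\mathbb Q=\frac{\det K_1}{\det K_0}\,\mathbf 1\{K_s>0\text{ for all }s\le1\}\,d\mathbb P .$$

The law of $K_1$ under $\mathbb Q$ is bounded above by $\nu_+$. By Girsanov's theorem, under $\mathbb Q$,

$$dK_s=dX_s+N^{-1/2}d\xi_s+\Big(\hat g(K_s)+\frac2N\sum_x\Pi_xK_s^{-1}\Pi_x\Big)ds, \tag{21}$$

where $X,\xi$ now denote independent $\mathbb Q$-Brownian motions with the same covariances as before. Define

$$\phi_s=N^{-1/2}\int_0^s(1-s'P_\mu)^{-1}d\xi_{s'},\qquad \tilde K_s=K_0+sI_1(\mu)+(1-sP_\mu)\phi_s+X_s .$$

Then

$$d\tilde K_s=dX_s+N^{-1/2}d\xi_s+\big(I_1(\mu)-P_\mu\phi_s\big)ds. \tag{22}$$

W.o.p., $\sup_s\|\phi_s\|\le N^{-1/2}\log N$. Apply Lemma 9 conditionally on $\xi$ at the times of a grid of mesh $N^{-10}$. By the Brownian modulus of continuity, its conclusions hold w.o.p. for all $\tilde K_s$ simultaneously.

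Subtract (22) from (21). As long as $\|K_s-\tilde K_s\|\le c/2$,

$$\|K_s-\tilde K_s\|\lesssim\frac{(\log N)^2}N+\int_0^s\|K_{s'}-\tilde K_{s'}\|\,ds'.$$

By Gronwall's inequality, $\sup_s\|K_s-\tilde K_s\|\lesssim(\log N)^2/N$ w.o.p. In particular, $K_s\ge c_2>0$ for all $s\le1$ w.o.p.

The field $v=(1-P_\mu)\phi_1$ is Gaussian and independent of $X$. Its covariance is

$$N^{-1}(1-P_\mu)^2\int_0^1(1-sP_\mu)^{-2}ds=N^{-1}(1-P_\mu).$$

Thus $K_1$ under $\mathbb Q$ satisfies (6) and (7).

### 4.4 The mean number of minima

Let $Z(s)=\mathbb E\det_+K_s/\det K_0$. This function is continuous, $Z(0)=1$, and $Z(1)$ is the mass of $\nu_+$. Let $\nu_s$ be the probability measure on paths up to time $s$ with density proportional to $\det_+K_s$. Put $\Phi=\min_{s'\le s}\lambda_{\min}(K_{s'})$. On $\{\Phi>0\}$ we have $Z(s)\nu_s=\mathbb Q$, so

$$\nu_s(\Phi\ge c_2)\ge\frac1{2Z(s)},\qquad\nu_s(\Phi\le0)=1-\frac1{Z(s)}.$$

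We use the following consequence of the Prékopa–Leindler inequality [21]. If a probability measure has a log-concave density with respect to a standard Gaussian, then two sets at distance $R$ have measures whose product is at most $e^{-R^2/4}$.

The function $\det_+$ is log-concave. The minimum of $\lambda_{\min}(K_{s'})$ over finitely many times, including $s$, is $\sqrt{3/N}$-Lipschitz in the Gaussian coordinates, because each unit quadratic form of $K_{s'}$ has variance at most $3/N$. Apply the inequality to the events that this minimum is at least $c_2$ and less than $c_2/2$, and refine the set of times. We get

$$\frac1{2Z(s)}\Big(1-\frac1{Z(s)}\Big)\le e^{-cN}.$$

For large $N$ this excludes $Z(s)=2$. By continuity $Z<2$ on $[0,1]$, and then $Z(1)\le1+8e^{-cN}$.

The probability of a second local minimum is at most $Z(1)-1$. The laws of $K(\mathbf u_0)$ and of $K_1$ under $\mathbb Q$ both lie below $\nu_+$, so their total variation distance is also at most $Z(1)-1$. This proves Theorem 1. ∎

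## 5. Analysis of the results

In both cases of Section 2.1, $K=\mu_{\rm eff}+A+v+X$ up to an error $o(\varepsilon_N)$ w.o.p. The covariance $\Sigma$ of $v$ satisfies $r/N\le\Sigma\le1/N$, so $2v$ is admissible w.o.p. Proposition 5, applied conditionally on $v$, proves **Theorem 2**, because $\varepsilon_N=o(N^{-1/70}(N\ell^d)^{-1/2})$.

Write $w(f)=\sum_xf_x|\psi(x)|^2$. Let $f$ be a function, possibly depending on $v$, with $2f$ admissible. Using $\psi$ as a trial vector gives $\lambda(v+f)\le\lambda(v)+w(f)+o(\varepsilon_N)$. Therefore, with probability tending to one,

$$w(f)\ge E(v+f)-E(v)-3\varepsilon_N. \tag{23}$$

Only the w.o.p. half of Proposition 5 is used for $v+f$. So (23) holds simultaneously for polynomially many such $f$.

### 5.1 Small and critical volumes

Assume $L\lesssim N^{1/(8-d)}$. Put

$$\tilde v=(NL^d/r)^{1/2}v,\qquad \mathcal L=L^2(1-P)/D,\qquad \theta_N=\gamma D^{-2}(rL^{8-d}/N)^{1/2}.$$

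The spatial average $\langle\tilde v\rangle$ is exactly a standard Gaussian. With $U_L=\mathcal L^{-1}(\tilde v-\langle\tilde v\rangle)$ and $\mathcal I(\rho)=\sum(\mathcal L\rho)^2/\rho$,

$$\tilde E(\tilde v):=(NL^d/r)^{1/2}E(v)=\langle\tilde v\rangle+\min_\rho\Big\{\sum U_L\,\mathcal L\rho+\frac{\mathcal I(\rho)}{4\theta_N}\Big\}. \tag{24}$$

By (A3), the symbol of $\mathcal L$ at wave vector $2\pi n/L$ is of order $|n|^2$. It tends to $4\pi^2|n|^2$ as $L\to\infty$. The Fourier coefficients of $U_L$ thus have variances $O(|n|^{-4})$, and

$$\mathbb E|U_L(x)-U_L(y)|^2\lesssim(|x-y|/L)^{1/2}.$$

By Kolmogorov's criterion, the interpolations of $U_L$ are tight among continuous functions on the unit torus. If $L\to\infty$, the covariances converge, so $(\langle\tilde v\rangle,U_L)$ converges in law to $(W(1),U)$, where $U=(-\Delta)^{-1}(W-W(1))$.

**Proof of Theorems 3(a) and 4(a).** Completing the square in (24), and testing with the uniform $\rho$, gives

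$$\langle\tilde v\rangle-\theta_N\|U_L\|^2\le\tilde E(\tilde v)\le\langle\tilde v\rangle.$$

As $\theta_N\to0$, Theorem 3(a) follows.

Adding $\pm\mathbf 1_S$ to $\tilde v$ changes $U_L$ by $O(1)$, since $\sum_{n\ne0}|n|^{-4}<\infty$. It therefore changes $\tilde E$ by $\pm|S|/L^d+o(1)$ in probability. The corresponding change of $v$ is $o(b^2)$, so (23) applies and gives Theorem 4(a). ∎

**Proof of Theorems 3(b) and 4(b).** By Skorokhod's representation we may assume that $\langle\tilde v\rangle\to W(1)$ and $U_L\to U$ uniformly, almost surely. Note that $W(\varrho)=W(1)-\int U\Delta\varrho$. Sampling a smooth positive density on the lattice gives $\limsup\tilde E\le\Lambda_\theta$.

For the converse, let $\rho$ minimize (24). Since $\|\mathcal L\rho\|_1\le\mathcal I(\rho)^{1/2}$ and the minimum is nonpositive, $\mathcal I(\rho)$ stays bounded. Convolve $\rho$ with the sampled and normalized heat kernel $h_\eta$ of the unit torus. By convexity and translation invariance, $\mathcal I$ does not increase. The linear term changes by at most $\|U_L-h_\eta*U_L\|\,\mathcal I(\rho)^{1/2}$.

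Up to normalization, the convolution is the restriction of a smooth density whose derivatives and reciprocal are bounded in terms of $\eta$ alone. Its lattice and continuum functionals therefore differ by $o(1)$. Letting $N\to\infty$ and then $\eta\to0$ gives $\liminf\tilde E\ge\Lambda_\theta$.

The variable $\Lambda_\theta-W(1)$ is finite and independent of $W(1)$. It is almost surely negative, as one sees from $\varrho=1+\eta\cos2\pi y_1$ with small $\eta$ of the appropriate sign. The same test function with fixed $\eta$ shows that it is not constant. By Cramér's decomposition theorem, $\Lambda_\theta$ is not Gaussian. Both its tails are bounded below by Gaussian tails, whereas each Tracy–Widom law has one tail decaying like $e^{-c|x|^3}$. This proves Theorem 3(b).

For smooth $f$, the same argument gives $\tilde E(\tilde v+yf)\to\Lambda_\theta(W+yf)$ for every real $y$. The limit is concave in $y$. By the Cameron–Martin theorem and Fubini's theorem, it is almost surely differentiable at $y=0$. Along any minimizing sequence in (10), $\int f\varrho_n$ converges to this derivative. Inequality (23), with $y\to0$ from both sides, shows that $w(f)$ has the same limit. Taking $f$ in a countable dense set proves the convergence of $w$.

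Suppose the limit were uniform. The measures $\Delta\varrho_n$ have bounded total variation, so $\int U\Delta\varrho_n\to0$. This would give $\Lambda_\theta\ge W(1)$, which has probability zero. ∎

### 5.2 The lowest eigenvalue in large volumes

**Proof of Theorem 3(c).** Let $b_1=(\log N/N)^{2/(8-d)}$ and $\phi=(1-P+b_1)^{-1}v$. By (A3),

$$\operatorname{Var}\phi_x\lesssim N^{-1}b_1^{d/2-2}=b_1^2/\log N.$$

Hence $\|\phi\|\lesssim b_1$ with probability tending to one, and (14) gives $E(v)\ge-Cb_1^2$.

Conversely, let $\rho^x$ be the normalized periodization of $y\mapsto(1+\eta b_1|y-x|^2)^{-2}$, with $\eta>0$ small and fixed. The second term of $\mathcal E_v(\rho^x)$ is at most $C\eta^2b_1^2$. We can choose $N^{\epsilon/2}$ centres whose profiles are at mutual Euclidean distances at least $c(\eta b_1)^{d/4}$. Sudakov's minoration and Gaussian concentration then give

$$\min_x\sum_yv_y\rho^x_y\le-c\,(\eta b_1)^{d/4}(\epsilon\log N/N)^{1/2}=-c\sqrt\epsilon\,\eta^{d/4}b_1^2$$

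with probability tending to one. For small $\eta$ this dominates $C\eta^2b_1^2$. Theorem 2 completes the proof. ∎

### 5.3 Localization

We prove Theorem 4(c). Now $N=\ell^{8-d}$ and $b=\ell^{-2}\log N$.

*Small balls.* Apply (23) to $f=-(N|S|)^{-1/2}\mathbf 1_S$ for all balls $S$ of radius $\ell(\log N)^{-5}$. Since $|E|\lesssim b^2$ on admissible potentials,

$$w(S)\lesssim b^2(N|S|)^{1/2}=(\log N)^2(|S|/\ell^d)^{1/2}\to0 .$$

*A single large ball.* Let $R=\ell(\log N)^{14}$. We may assume $L\ge10R$, since otherwise the claim is trivial. The idea is that a profile shared between distant regions makes $E$ strongly curved as a function of $v$, whereas Gaussian integration by parts limits the mean curvature.

**Step 1: second variation.** Let $\rho=\rho_v$ minimize (9), and write $\rho(f)=\sum\rho_xf_x$. Put $q_{xy}=\rho_y/\rho_x$ and

$$\mathcal Gf(x)=\sum_yP(x,y)q_{xy}(f_y-f_x).$$

For $h>0$ one has $(1-P)(\rho h)=-\rho(2\gamma\phi h+\mathcal Gh)$. Substituting this in (9) and using (13) gives

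$$\mathcal E_v(\rho h)=E(v)\rho(h)+\sum_x\rho_x\frac{(\mathcal Gh)_x^2}{4\gamma h_x}.$$

By the maximum principle, $\mathcal Gh=0$ only for constant $h$. So the minimizer is unique and nondegenerate, $E$ is smooth and concave, and $\partial_fE=\rho(f)$.

Use $h=1-\eta\tau(f-\rho(f))$ as a trial function for $E(v+\eta f)$ and compare the terms of order $\eta^2$. For every $\tau>0$,

$$\operatorname{Var}_\rho(f)\le-\frac{\partial_f^2E}{2\tau}+\frac\tau{4\gamma}\,\rho\big((\mathcal Gf)^2\big). \tag{25}$$

Let $\chi_a$, $a\in\Omega$, be the translates of a smooth bump of scale $R$, equal to $1$ within distance $R$ of $a$ and to $0$ beyond $2R$. We sum (25) over $f=\chi_a$ with weight $R^{-d}$. The left side is then at least $c\,(\rho\otimes\rho)\{|x-y|>3R\}$.

**Step 2: mean curvature.** The Gaussian variables $\zeta_a=\chi_a\cdot\Sigma^{-1}v$ have variance $O(NR^d)$. Also $\sum_a\rho(\chi_a)\lesssim R^d$. Integration by parts gives

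$$R^{-d}\sum_a\mathbb E\big[-\partial_{\chi_a}^2E\big]=-R^{-d}\sum_a\mathbb E\big[\zeta_a\rho(\chi_a)\big]\lesssim\mathbb E\max_a|\zeta_a|\lesssim\Theta, \tag{26}$$

where

$$\Theta=(NR^d\log N)^{1/2}=\ell^4(R/\ell)^{d/2}(\log N)^{1/2}.$$

**Step 3: the cost of moving weight.** Suppose $v$ is admissible. By Lemma 6, $|(1-P)\rho|\lesssim b\rho$. In particular $\sum_yP(x,y)q_{xy}\le2$, and

$$\sum_{x,y}P(x,y)(\sqrt{\rho_y}-\sqrt{\rho_x})^2\le\frac12\sum_x((1-P)\rho)_x\log\rho_x\lesssim b\log N. \tag{27}$$

Here we used $(\sqrt p-\sqrt{p'})^2\le\frac14(p-p')\log(p/p')$ and the entropy bound $\sum\rho|\log\rho|\le\log L^d$.

The vector $\chi(x)=R^{-d/2}(\chi_a(x))_a$ is bounded and $C/R$-Lipschitz in Euclidean norm, and $|(1-P)\chi|\lesssim R^{-2}$. Write

$$\mathcal G\chi(x)=(P-1)\chi(x)+\sum_yP(x,y)(q_{xy}-1)(\chi(y)-\chi(x)).$$

The terms with $|x-y|>(\log N)^2$ have a bounded sum. By the symmetry and exponential decay of $P$, the $\rho$-average of its norm is $O(e^{-c(\log N)^2})$. For the other terms, factor $q-1=(\sqrt q-1)(\sqrt q+1)$ and apply Cauchy–Schwarz and (27). This gives

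$$\rho\big(|\mathcal G\chi|^2\big)\lesssim R^{-4}+R^{-2}b(\log N)^5\lesssim(\ell R)^{-2}(\log N)^6. \tag{28}$$

Take the expectation of the summed inequality (25) on the event that $v$ is admissible. Use (26) and (28), and optimize the deterministic parameter $\tau$. Since $d\le3$,

$$\mathbb E\,(\rho\otimes\rho)\{|x-y|>3R\}\lesssim\big[(R/\ell)^{d/2-2}(\log N)^{13/2}\big]^{1/2}+o(1)\to0 .$$

So some ball of radius $3R$ has $\rho$-mass tending to one in probability.

**Step 4: passage to the eigenvector.** Take balls of radius $4R$ centred on a maximal $R$-separated set, with indicators $f_i$. They have bounded overlap. By Step 3, one of them, with index $i_0=i_0(v)$, satisfies $\rho_v(f_{i_0})\to1$ in probability.

Put $\eta=b^{2+1/32}$ and $\zeta_i=f_i\cdot\Sigma^{-1}v$. By the Cameron–Martin formula,

$$\sum_i\mathbb E\big[\rho_v(f_i)-\rho_{v+\eta f_i}(f_i)\big]=\sum_i\mathbb E\Big[\rho_v(f_i)\big(1-e^{\eta\zeta_i-\eta^2\mathbb E\zeta_i^2/2}\big)\Big]\lesssim\eta\Theta+(\eta\Theta)^2\to0 .$$

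Each difference on the left is nonnegative, by concavity of $E$. Hence $\rho_{v+\eta f_{i_0}}(f_{i_0})\to1$ in probability. Concavity and (23) now give

$$w(f_{i_0})\ge\frac{E(v+\eta f_{i_0})-E(v)-3\varepsilon_N}{\eta}\ge\rho_{v+\eta f_{i_0}}(f_{i_0})-o(1).$$

This proves Theorem 4(c). ∎

## 6. Conclusion

The Hessian of the manifold and the orbital model share a limiting spectral density, up to a shift, but their softest modes are governed by different mechanisms. For $d\le3$ and polynomial volumes, the scalar part of the Hessian determines the lowest eigenpair through (9) and localizes the mode on the length $N^{1/(8-d)}$, up to logarithms. Above the Larkin mass, conditioning on the global minimum shifts the spectrum and multiplies the long-wavelength variance of this scalar by the replicon eigenvalue.

Several cases are not covered. We have not determined the limit law of the lowest eigenvalue in the localized regime, and we have not optimized the powers of $\log N$ in Theorem 4(c). For $d\ge4$ the field $U$ is no longer continuous, and we expect (10) to need renormalization.

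Our treatment of the global minimum also requires $\mu>\mu_c$. At $\mu=\mu_c$ the covariance (7) vanishes quadratically at small wave vectors. This suggests that the softest mode has a different scaling at the transition, and possibly throughout the marginal glass phase.

## Appendix. Random walk estimates

The mass $\mu_c$ lies between its positive infinite-lattice value and $1$, and converges to the former as $L\to\infty$. Let $m$ range over a compact subset of $(0,\infty)$. The kernel $P_m/I_2(m)$ is the projection to $\Omega$ of the walk on $\mathbb Z^d$ with step law

$$p(y)=G_m^{\mathbb Z^d}(0,y)\,G_m(0,y\bmod L)/I_2(m).$$

This is the meaning of $P$ when it acts on functions on $\mathbb Z^d$. Uniformly in $L$, the law $p$ is symmetric, has exponential tails, and gives mass at least $c$ to $0$ and to each unit vector $\mathbf e$. Consequently, for $j\ge1$,

$$p^{*j}(y)\lesssim j^{-d/2}(1+|y|^2/j)^{-2}, \tag{A1}$$

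$$\|p^{*j}(\cdot+\mathbf e)-p^{*j}\|_1\lesssim j^{-1/2}, \tag{A2}$$

$$1-\hat p(k)\asymp|k|^2,\qquad k\in[-\pi,\pi]^d. \tag{A3}$$

To see this, write $p$ as a mixture containing a fixed proportion of the lazy simple walk. Except with exponentially small probability, at least $cj$ of the $j$ steps are of that type. The simple walk estimates then give (A2) and $\|p^{*j}\|\lesssim j^{-d/2}$.

To reach $y$, one half of the walk must travel at least $|y|/2$. A fourth moment bound on that half, with the sup bound on the other, gives (A1). The mixture gives the lower bound in (A3), and the second moment gives the upper bound.

## References

[1] F. Wegner, Phys. Rev. B **19** (1979) 783.

[2] M. Mézard and G. Parisi, J. Phys. I **1** (1991) 809.

[3] G. Ben Arous and P. Kivimae, *The Larkin mass and replica symmetry breaking in the elastic manifold*, arXiv:2410.22601.

[4] Y. V. Fyodorov and P. Le Doussal, Phys. Rev. E **101** (2020) 020101.

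[5] G. Ben Arous, P. Bourgade and B. McKenna, *Landscape complexity beyond invariance and the elastic manifold*, arXiv:2105.05051.

[6] Y. V. Fyodorov and P. Le Doussal, *Manifolds pinned by a high-dimensional random landscape: Hessian at the global energy minimum*, arXiv:1903.07159.

[7] H. Xu and Q. Zeng, *Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields*, arXiv:2210.15254.

[8] S. Sodin, *The spectral edge of some random band matrices*, Ann. of Math. **172** (2010) 2223.

[9] D.-Z. Liu and G. Zou, *Edge statistics for random band matrices*, arXiv:2401.00492.

[10] F. Yang and J. Yin, *Delocalization of random band matrices at the edge*, arXiv:2505.11993.

[11] Y. V. Fyodorov and P. Le Doussal, *Exact spectral integrability of a finite-channel random Schrödinger operator*, arXiv:2610.27154.

[12] Y. V. Fyodorov, P. Le Doussal and A. Ossipov, *Large deviations of spectral determinants of matrix-valued random Schrödinger operators and Dyson Brownian motion in cubic potentials*, arXiv:2511.00954.

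[13] K. Johansson, *From Gumbel to Tracy–Widom*, Probab. Theory Relat. Fields **138** (2007) 75; J. O. Lee and K. Schnelli, *Edge universality for deformed Wigner matrices*, Rev. Math. Phys. **27** (2015) 1550018.

[14] G. Parisi and N. Sourlas, Phys. Rev. Lett. **46** (1981) 871.

[15] A. B. Harris and T. C. Lubensky, Phys. Rev. B **23** (1981) 2640.

[16] P. G. Silvestrov, *Summing graphs for random band matrices*, arXiv:cond-mat/9610064.

[17] O. Feldheim and S. Sodin, Geom. Funct. Anal. **20** (2010) 88; G. Chapuy, M. Marcus and G. Schaeffer, SIAM J. Discrete Math. **23** (2009) 1587.

[18] F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math. **121** (1999) 453.

[19] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[20] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[21] B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. **1** (1991) 188.
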